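\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{paralist}
\setdefaultenum{i)}{(a)}{}{}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{endnotes}
\usepackage{hyperref}
\let\footnote=\endnote
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{When bulk sales beat minimal trading\\ under proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

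\begin{abstract}
Under proportional transaction costs, bulk trades are usually regarded as approximations of an optimal policy that trades minimally. We show that they can be strictly better. The market is Black--Scholes with relative spread $\eps$, and wealth is marked at the ask. The objective is the long-run mean--variance trade-off of instantaneous returns, possibly relative to a leveraged benchmark. For every spread, we reduce the problem over all admissible strategies to maximizing an explicit function of three variables. If risk aversion $\gamma$ is below one and trading beats holding a single asset, then continuous strategies miss the optimal value by a positive amount. For small spreads and a target weight other than $0$ or $1$, minimal trading remains optimal if $\gamma\geq1$. If $0<\gamma<1$, optimal sales instead have size of order $\eps^{5/3}$ and asymptotic frequency $\gamma\sigma^2/(12(1-\gamma)\eps^2)$. For a risk-neutral investor, each optimal sale cuts leverage by about $1.36\,\mu/\sigma^2$ as $\eps\to0$. Leverage pays for this investor exactly when $\mu/\sigma^2>\eps$, and if $\mu/\sigma^2\geq1/\eps$, then every optimal strategy has growth rate $-\infty$.
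\end{abstract}

\newpage
\section{Introduction}\label{sec: intro}

\begin{quote}
{\it Natura non facit saltum.}
\begin{flushright}Alfred Marshall\footnote{Motto of ``Principles of Economics'', Macmillan 1890.}\end{flushright}
\end{quote}

An investor who faces a relative bid-ask spread $\eps$ is usually advised to follow a control limit policy \citep{taksar}: keep the risky weight in an interval, and trade as little as possible at its ends. Such a policy trades infinitely often. \citet{asy} therefore approximates it by bulk trades of size $\eps^{n/3}$, $n=1,2,\dots$. He finds that trades to the target double the cost, that $n=2$ matches the cost at leading order, and that the control limit policy is recovered as $n\to\infty$. These strategies are meant for several objectives, among them the tracking of a leveraged benchmark and the maximization of average returns.

This paper asks which trade size is best. With no fixed cost, one expects the answer $n=\infty$. For the tracking problem with aversion to tracking error below one, the answer is $n=5$. For the risk-neutral investor, the best trade size does not tend to zero at all.

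The reason is compounding. Suppose that two consecutive sales cost the fractions $k_1$ and $k_2$ of wealth. Executed as one, they lead to the same portfolio, but the recorded return is $-(k_1+k_2-k_1k_2)$. The sum of returns rises by $k_1k_2$, and the sum of squared returns by about $2k_1k_2$. With risk aversion $\gamma$, the net gain is about $(1-\gamma)k_1k_2$. Thus the objective contains a quantity discount, although the market offers none.

We work in a Black--Scholes market with excess return $\mu$ and volatility $\sigma$, and mark wealth at the ask, as \citet{asy} does. There are three main results.

First, for every spread, the optimal value is the best performance among the two single-asset portfolios and the policies with three parameters $a\leq q\leq p$, which buy minimally at the weight $a$ and sell from $p$ down to $q$ (Theorem \ref{thm: main}). If $\gamma<1$ and neither single-asset portfolio is optimal, then this value strictly exceeds the supremum over continuous strategies. For $\gamma<1$, every control limit policy is even beaten by a strategy with finitely many trades per year (Proposition \ref{prop: beaten}).

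Second, let $\gamma>0$, let the target weight differ from $0$ and $1$, and let $\eps\to0$. If $\gamma\geq1$, a control limit policy is optimal. If $\gamma<1$, the size and the frequency of optimal sales obey
\[
p-q\sim(1-\gamma)\,\eps\,(p-a)^2,\qquad \SF\sim\frac{\gamma\sigma^2}{12(1-\gamma)\eps^2}
\]
(Theorem \ref{thm: averse}). At leading order, the frequency depends neither on the target nor on $\mu$.

Third, for a risk-neutral investor with $\mu>0$, the size $p-q$ tends to approximately $1.36\,\mu/\sigma^2$ (Theorem \ref{thm: neutral}). For general spreads we exhibit three regimes (Theorem \ref{thm: regimes}). If $\mu/\sigma^2\leq\eps$, buy-and-hold is optimal. If $\eps<\mu/\sigma^2\leq0.15/\eps$, it is optimal to use leverage and to sell in bulk, at a distance from insolvency. If $\mu/\sigma^2\geq1/\eps$, every optimal strategy lets the fund be almost wiped out again and again, and its wealth satisfies $\liminf_{T\to\infty}\frac1T\E[\log w_T]=-\infty$. We also show that the risk-neutral value found here is the limit of the optimal values for discretely sampled returns, when short sales are excluded (Proposition \ref{prop: sampled}).

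The closest earlier results are those of \citet{gm2019,gm2023}, who introduce these objectives under proportional costs and derive the control limit policies for small spreads; \citet{shadow} refines the expansions. In \citet{gm2019} and \citet{shadow} strategies are continuous by definition, so we do not contradict them. However, for $\gamma<1$ optimality does not carry over to the class of \citet[Definition 2.1]{asy}, which admits jumps. For logarithmic utility, bulk trades arise from fixed costs \citep{irlesass} and disappear with them \citep{cil}; see \citet{hsz} for a recent result of this type in a growth model.

Several of our tools are known. Explicit quantity discounts lead to $(s,S)$ policies in Brownian inventory models \citep{ycw,hyz}, and in singular control it matters how a jump is charged when the marginal cost depends on the state \citep{zhu}. Our verification follows the approach of \citet{hst}, written in terms of scale and speed as in \citet{alvarez}. What is new, to our knowledge, is the discount hidden in these portfolio objectives and its consequences: the threshold $\gamma=1$, the scaling laws, and the regime of ruin.

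\subsection*{Program of Paper}
Section \ref{sec: model} sets up the market, the strategies and the objective. Section \ref{sec: results} has three parts. Section \ref{sec: sizes} evaluates policies with bulk sales, proves their optimality, and provides an asymptotic formula for the size of a sale. Section \ref{sec: averse} applies it to tracking and to risk-averse investors. Section \ref{sec: neutral} treats risk neutrality. Section \ref{sec: discussion} interprets the results and states their limits.

\section{Materials and Methods}\label{sec: model}

Prices are quoted in units of the safe asset, so that all returns are excess returns. The risky asset is bought at $S_t$ and sold at $(1-\eps)S_t$, where $0<\eps<1$ and
\[
\frac{dS_t}{S_t}=\mu\,dt+\sigma\,dB_t,\qquad S_0,\sigma>0,\quad\mu\geq0.
\]
Here $B$ is a Brownian motion in a filtration satisfying the usual conditions. We abbreviate
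\[
\alpha:=\mu/\sigma^2,\qquad M:=1/\eps .
\]
The investor holds $\varphi_t=\varphi_0+\varphi^\uparrow_t-\varphi^\downarrow_t$ shares and the safe position $X_t$, where
\[
dX_t=-S_t\,d\varphi_t^\uparrow+(1-\eps)S_t\,d\varphi_t^\downarrow .
\]
Wealth is $w_t=X_t+\varphi_tS_t$, and the risky weight is $\pi_t=\varphi_tS_t/w_t$. Since only long-run averages matter, the deterministic initial position is left to the investor.

\begin{definition}\label{def: admissible}
A strategy is \emph{admissible}, written $\varphi\in\Phi$, if
\begin{enumerate}
\item $\varphi^\uparrow$ and $\varphi^\downarrow$ are adapted, right-continuous, increasing, start at zero, and have no common jumps;
\item the liquidation value $w_t-\eps\varphi_t^+S_t$ and its left limits are strictly positive;
\item $\E\int_0^T\pi_t^2\,dt<\infty$ for all $T$.
\end{enumerate}
\end{definition}

In particular $\pi_t<M$, so $M$ is the solvency boundary. Purchases and costs, relative to wealth, are
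\[
L_t:=\int_0^t\frac{S_u\,d\varphi_u^\uparrow}{w_{u-}},\qquad C_t:=\eps\int_0^t\frac{S_u\,d\varphi_u^\downarrow}{w_{u-}}.
\]

\begin{lemma}\label{lem: dynamics}
For $\varphi\in\Phi$,
\begin{align}
dw_t/w_{t-}&=\pi_{t-}(\mu\,dt+\sigma\,dB_t)-dC_t,\label{eq: w}\\
d\pi_t&=\pi_{t-}(1-\pi_{t-})\big((\mu-\sigma^2\pi_{t-})dt+\sigma\,dB_t\big)+dL_t-(M-\pi_t)\,dC_t.\label{eq: pi}
\end{align}
A bulk sale from $\pi_{t-}=p$ to $\pi_t=q$ costs
\begin{equation}\label{eq: k}
\Delta C_t=k(q,p):=\frac{p-q}{M-q}=1-\frac{M-p}{M-q}.
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq: w} and the continuous part of \eqref{eq: pi} follow from It\^o's formula, as in \citet[Lemma A.2]{gm2019}. A bulk purchase leaves $w$ unchanged and raises $\pi$ by $\Delta L$. A bulk sale leaves $Mw-\varphi S=w(M-\pi)$ unchanged. Hence $1-\Delta C_t=w_t/w_{t-}=(M-p)/(M-q)$, which gives \eqref{eq: k} and the jump in \eqref{eq: pi}.
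\end{proof}

Let $D_t:=\int_0^tdw_u/w_{u-}-\Lambda\int_0^tdS_u/S_u$ be the cumulative return in excess of $\Lambda$ times the asset's return. Its quadratic variation $[D]$ is the limit of the sums of its squared increments. We maximize
\[
J(\varphi):=\limsup_{T\to\infty}\frac1T\,\E\Big[D_T-\frac\gamma2[D]_T\Big]
\]
over $\Phi$. Throughout, either $\gamma>0$ and $\Lambda\in\mathbb R$, or $\gamma=\Lambda=0$ and $\mu>0$. The latter is the \emph{risk-neutral} case. For $\Lambda=0$, $J$ is the criterion of \citet{gm2019}. For $\mu=0$, $-J$ is the equivalent expense ratio of a leveraged fund \citep[Section 3.2.1]{asy}; see also Remark \ref{rem: convention}. By Lemma \ref{lem: dynamics},
\begin{equation}\label{eq: J}
J(\varphi)=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^Tf(\pi_t)\,dt-C_T-\frac\gamma2\sum_{t\leq T}(\Delta C_t)^2\Big],
\end{equation}
where
\[
f(x):=\mu(x-\Lambda)-\frac{\gamma\sigma^2}{2}(x-\Lambda)^2 .
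\]
A sale from $p$ to $q$ is thus charged $K(q,p):=k(q,p)+\frac\gamma2k(q,p)^2$. By \eqref{eq: k}, \emph{$K$ decreases when the interval $[q,p]$ shrinks}. The charge per unit of weight is
\[
c(q,p):=\frac{K(q,p)}{p-q}=\frac1{M-q}+\frac\gamma2\,\frac{p-q}{(M-q)^2},
\]
and the right side also defines $c(p,p)$.

The \emph{static} portfolios $\pi\equiv0$ and $\pi\equiv1$ never trade. The better of them earns
\[
\lambda_0:=\max\{f(0),f(1)\}.
\]

Without trading, $\pi$ is a diffusion on each component of $\mathbb R\setminus\{0,1\}$, with scale and speed densities
\[
s(x)=|x|^{-2\alpha}|1-x|^{2\alpha-2},\qquad m(x)=\frac{2}{\sigma^2x^2(1-x)^2s(x)} .
\]
With $\eta=\log|x/(1-x)|$, its generator is
\begin{equation}\label{eq: generator}
\cA F=\frac1m\Big(\frac{F'}s\Big)'=\frac{\sigma^2}2\big(F_{\eta\eta}+(2\alpha-1)F_\eta\big).
\end{equation}
We call $(-\infty,0)$, $(0,1)$ and $(1,M]$ the \emph{basic intervals}.

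\section{Results}\label{sec: results}

\subsection{Optimal Trade Sizes}\label{sec: sizes}

\subsubsection{Bulk Sales}

Let $\cP$ be the set of triples $a\leq q\leq p$ that lie in one basic interval and satisfy $a<p$ and $q<M$. Let $\cP^c$ be the subset where $q=p$.

For $p<M$, the \emph{policy} $(a,q,p)$ buys minimally to keep $\pi\geq a$, and sells down to $q$ whenever $\pi$ reaches $p$. For $q=p$ this means minimal selling at $p$, that is, a control limit policy. In the coordinate $\eta$, the weight is a Brownian motion with drift that is reflected or reset at the ends of a compact interval. Hence these policies exist and are admissible. Triples with $p=M$ are limits of policies.

For $a,x$ in one basic interval and $\lambda\in\mathbb R$, put
\[
\tau_a(x):=s(x)\int_a^xm(y)\,dy,\qquad g_{a,\lambda}(x):=s(x)\int_a^x(f(y)-\lambda)\,m(y)\,dy .
\]
Write $\avg{u}_{q,p}:=\int_0^1u(q+t(p-q))\,dt$ for the mean of a function $u$ over $[q,p]$. Define a continuous function $R$ on $\cP$ by
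\begin{equation}\label{eq: R}
R(a,q,p):=\lambda+\frac{\avg{g_{a,\lambda}}_{q,p}-c(q,p)}{\avg{\tau_a}_{q,p}} .
\end{equation}
The right side does not depend on $\lambda$, because $g_{a,\lambda}=g_{a,0}-\lambda\tau_a$. Choosing $\lambda=\max_{[a,p]}f$ shows that $R(a,q,p)<\max_{[a,p]}f$.

\begin{lemma}\label{lem: performance}
The policy $(a,q,p)$ has $J=R(a,q,p)$. If $q<p$, its expected number of sales per unit of time converges to
\[
\SF=\frac1{(p-q)\avg{\tau_a}_{q,p}} .
\]
\end{lemma}
\begin{proof}
Let $U_T=\int_0^T(M-\pi_t)\,dC_t$ be the total weight sold. Primitives of $\tau_a$ and $g_{a,0}$ have zero derivative at $a$, and $\cA$ maps them to $1$ and $f$. It\^o's formula gives
\[
T=\avg{\tau_a}_{q,p}\,\E[U_T]+O(1),\qquad \E\int_0^Tf(\pi_t)\,dt=\avg{g_{a,0}}_{q,p}\,\E[U_T]+O(1).
\]
The charges in \eqref{eq: J} add up to $c(q,p)U_T$, and for $q<p$ there are $U_T/(p-q)$ sales.
\end{proof}

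\begin{proposition}\label{prop: beaten}
Let $\gamma<1$ and $(a,x,x)\in\cP^c$. Then $R(a,x-h,x+h)>R(a,x,x)$ for all small $h>0$. Moreover, $J(\varphi)>R(a,x,x)$ for some $\varphi\in\Phi$ that trades finitely often in bounded time intervals.
\end{proposition}
\begin{proof}
The mean of a smooth function over $[x-h,x+h]$ differs from its value at $x$ by $O(h^2)$, whereas
\[
c(x-h,x+h)=c(x,x)-\frac{(1-\gamma)h}{(M-x)^2}+O(h^2).
\]
With \eqref{eq: R}, this proves the first claim.

Fix such a policy $(a,q,p)$ with $a<q<p<M$, and let $\lambda=R(a,q,p)$, so that $\int_q^pg_{a,\lambda}=K(q,p)$. Replace reflection at $a$ by purchases from $a$ to $a+u<q$, and let $n_T$ be their number. The function $-((q-y)^+)^3$ of the weight $y$ is unaffected by sales, and each purchase raises it by at least a constant times $u$. It\^o's formula therefore gives $\E[n_T]\leq\mathrm{const}\cdot(1+T)/u$. Applied to a primitive of $g_{a,\lambda}$, it gives
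\[
|J-\lambda|\leq\Big|\int_a^{a+u}g_{a,\lambda}\Big|\,\limsup_{T\to\infty}\frac{\E[n_T]}T=O(u),
\]
because $g_{a,\lambda}(a)=0$. Now take $u$ small.
\end{proof}

\subsubsection{Verification}

Define
\[
\lambda^*:=\max\Big\{\lambda_0,\ \sup_{\cP}R\Big\},\qquad\lambda^c:=\max\Big\{\lambda_0,\ \sup_{\cP^c}R\Big\}.
\]
To each $\lambda>\lambda_0$ we attach a function $G_\lambda\geq0$ on $(-\infty,M]$. If $f\leq\lambda$ on this half-line, let $G_\lambda=0$. Otherwise $\{x\leq M:f(x)\geq\lambda\}$ is an interval $[a_\lambda,b_\lambda]$ with $f(a_\lambda)=\lambda$. It contains neither $0$ nor $1$, so it lies in a basic interval $I$. Let
\[
G_\lambda(x):=g_{a_\lambda,\lambda}(x)^+\quad\text{for }x\in I,\ x\geq a_\lambda,\qquad G_\lambda(x):=0\quad\text{otherwise}.
\]
The function $g_{a_\lambda,\lambda}/s$ is strictly increasing on $[a_\lambda,b_\lambda]$ and strictly decreasing afterwards. Hence $\{G_\lambda>0\}$ is an interval, with end points $a_\lambda$ and $z_\lambda\geq b_\lambda$.

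If $a\leq x$ and $g_{a,\lambda}(x)>0$, then $a,x\in I$, $x>a_\lambda$ and $a<b_\lambda$. Moving $a$ to $a_\lambda$ then increases the integral that defines $g_{a,\lambda}(x)$. Thus, for all $a\leq x$ in one basic interval,
\begin{equation}\label{eq: domination}
g_{a,\lambda}(x)\leq G_\lambda(x),\quad\text{strictly if $g_{a,\lambda}(x)>0$ and $a\neq a_\lambda$.}
\end{equation}
Put $F_\lambda(x):=\int_{-\infty}^xG_\lambda$. Call $\lambda$ \emph{regular} if $G_\lambda=0$ or $z_\lambda\in I$. In that case $G_\lambda$ is Lipschitz with compact support. Note that $\lambda$ is regular whenever $I=(1,M]$.

\begin{lemma}\label{lem: constraints}
Let $\lambda>\lambda_0$.
\begin{enumerate}
\item If $\lambda\geq\lambda^c$, then $\lambda$ is regular and $(M-x)G_\lambda(x)\leq1$ for all $x\leq M$.
\item If $\lambda\geq\lambda^*$, then also $F_\lambda(p)-F_\lambda(q)\leq K(q,p)$ for all $q<p\leq M$.
\end{enumerate}
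\end{lemma}
\begin{proof}
We may assume $G_\lambda\neq0$.

i) For $a_\lambda<x<z_\lambda$, the bound restates $R(a_\lambda,x,x)\leq\lambda$. Elsewhere it is trivial. Suppose that $z_\lambda\notin I$. Then $z_\lambda\in\{0,1\}$, and the bound shows that $F_\lambda$ is bounded. As $x\uparrow z_\lambda$, we have $|\eta|\to\infty$ and $\cA F_\lambda=f-\lambda\to f(z_\lambda)-\lambda<0$. Integrating \eqref{eq: generator} in $\eta$ gives $|(F_\lambda)_\eta+(2\alpha-1)F_\lambda|\to\infty$. Hence $|(F_\lambda)_\eta|\to\infty$, which is impossible for a bounded function.

ii) For $a_\lambda\leq q<p\leq z_\lambda$, the claim restates $R(a_\lambda,q,p)\leq\lambda$. In general, intersect $[q,p]$ with $[a_\lambda,z_\lambda]$. This leaves the left side unchanged and does not increase $K$.
\end{proof}

\begin{lemma}\label{lem: ito}
Let $\lambda>\lambda_0$ be regular, let $\varphi\in\Phi$, and let $C^c$ be the continuous part of $C$. Then
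\begin{multline*}
\E\int_0^Tf(\pi_t)\,dt\leq\lambda T+F_\lambda(M)\\
+\E\Big[\int_0^T(M-\pi_t)G_\lambda(\pi_t)\,dC_t^c+\sum_{t\leq T,\ \Delta C_t>0}\big(F_\lambda(\pi_{t-})-F_\lambda(\pi_t)\big)\Big].
\end{multline*}
\end{lemma}
\begin{proof}
The derivative of $F_\lambda$ is Lipschitz, so It\^o's formula applies, and we may take $F_\lambda''=0$ where $G_\lambda=0$. There, $\cA F_\lambda=0\geq f-\lambda$. Where $G_\lambda>0$, we have $\cA F_\lambda=f-\lambda$. The stochastic integral has a bounded integrand, purchases do not decrease $F_\lambda(\pi)$, and $0\leq F_\lambda\leq F_\lambda(M)$. The claim follows from \eqref{eq: pi}.
\end{proof}

\begin{theorem}\label{thm: main}
For every $\eps\in(0,1)$ the following holds.
\begin{enumerate}
\item The supremum of $J$ over $\Phi$ is $\lambda^*$. Its supremum over the continuous strategies in $\Phi$ is $\lambda^c$.
\item If $\lambda^*>\lambda_0$, then $R$ attains its maximum on $\cP$. Every maximizer $(a,q,p)$ satisfies $a=a_{\lambda^*}$, so that $\lambda^*=f(a)$, and $g_{a,\lambda^*}\geq0$ on $[q,p]$. If $p<M$, the policy $(a,q,p)$ is optimal. The same holds for $\lambda^c$, $\cP^c$ and continuous strategies.
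\item If $\lambda^*>\lambda_0$ and $\gamma<1$, then $\lambda^c<\lambda^*$, and every maximizer on $\cP$ has $q<p$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) The suprema are at least $\lambda^*$ and $\lambda^c$, by Lemma \ref{lem: performance} and the continuity of $R$. For $\lambda>\lambda^*$, Lemmas \ref{lem: constraints} and \ref{lem: ito} give $J\leq\lambda$ on $\Phi$. For continuous strategies only Lemma \ref{lem: constraints} i) is needed, so $J\leq\lambda$ for all $\lambda>\lambda^c$.

ii) Let $\lambda_0<\lambda_n\uparrow\lambda^*$ strictly, and write $a_n,z_n,G_n$ for the objects attached to $\lambda_n$. They belong to one basic interval $I$, and $a_n$ increases to some $a\in I$ with $f(a)=\lambda^*$.

The intervals $[a_n,z_n]$ eventually lie in a compact subset of $I$. This is clear for $I=(1,M]$. Otherwise $g_{a,\lambda^*}(x)<0$ for some $x>a$ in $I$: if $\lambda^*=\max f$ this is obvious, and if $\lambda^*<\max f$ it holds because $\lambda^*$ is regular. Then $g_{a_n,\lambda_n}(x)<0$, and thus $z_n\leq x$, for large $n$.

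Some triple has $R>\lambda_n$. By \eqref{eq: R} and \eqref{eq: domination} there are $q_n\leq p_n$ with $\avg{G_n}_{q_n,p_n}>c(q_n,p_n)$. Shrinking the interval as before, we may assume $a_n\leq q_n\leq p_n\leq z_n$. Then
\[
\avg{g_{a_n,\lambda_n}}_{q_n,p_n}>c(q_n,p_n)\geq\frac1{M-q_n}.
\]
The left side is bounded, so $q_n$ stays away from $M$. A limit point $(q,p)$ satisfies $\avg{g_{a,\lambda^*}}_{q,p}\geq c(q,p)>0$. Hence $p>a$, and $(a,q,p)\in\cP$ is a maximizer.

For any maximizer, Lemma \ref{lem: constraints} gives $\avg{g_{a,\lambda^*}}_{q,p}=c(q,p)\geq\avg{G_{\lambda^*}}_{q,p}$. By \eqref{eq: domination}, $g_{a,\lambda^*}=G_{\lambda^*}$ on $[q,p]$ and $a=a_{\lambda^*}$. For $\cP^c$, repeat the argument with $q_n=p_n$.

iii) Either $\lambda^c=\lambda_0$, or $\lambda^c$ is attained on $\cP^c$ and Proposition \ref{prop: beaten} applies. In both cases $\lambda^c<\lambda^*$.
\end{proof}

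\subsubsection{Asymptotic Size of a Sale}

The discount on a sale is linear in its size, per unit sold. The loss from spreading the sale over a range of weights is quadratic. The next lemma balances the two. Asymptotic statements refer to $\eps\to0$ with $\mu,\sigma,\gamma,\Lambda$ fixed, and to an arbitrary choice of maximizer for each $\eps$.

\begin{lemma}\label{lem: size}
Suppose that $\lambda^c>\lambda_0$ for small $\eps$. Let $\Gamma,\vartheta>0$ depend on $\eps$, with $\eps^3=o(\Gamma)$. Suppose that the maximizers $(a,q,p)$ of $R$, both on $\cP$ and on $\cP^c$, have the following property, where $g:=g_{a,R(a,q,p)}$. For small $\eps$, the interval $[q-4\eps^2/\Gamma,\,p+4\eps^2/\Gamma]$ lies to the right of $a$ in the same basic interval, and uniformly for $y$ in it,
\[
\eps y\to0,\qquad g''(y)\sim-\Gamma,\qquad\tau_a(y)\sim\vartheta .
\]
Then, for small $\eps$, the maximizers on $\cP$ have $p<M$. If $\gamma\geq1$, they have $q=p$. If $\gamma<1$, then
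\[
p-q\sim\frac{6(1-\gamma)\eps^2}\Gamma,\qquad\SF\sim\frac1{\vartheta(p-q)},\qquad\lambda^*-\lambda^c\sim\frac{(1-\gamma)\eps^2(p-q)}{4\vartheta}.
\]
\end{lemma}
\begin{proof}
Since $\eps p\to0$, we have $p<M$. For a maximizer of either kind, let $x=(p+q)/2$ and
\[
\psi(u):=\avg g_{x-u,x+u}-c(x-u,x+u),\qquad0\leq u\leq\frac{p-q}2+\frac{4\eps^2}\Gamma .
\]
With $e=1/(M-x+u)\sim\eps$ we have $c(x-u,x+u)=e+\gamma ue^2$. Differentiating and integrating by parts,
\begin{align}
\psi'(u)&=\frac u4\int_{-1}^1(1-t^2)g''(x+ut)\,dt+(1-\gamma)e^2+2\gamma ue^3\nonumber\\
&=(1-\gamma)\eps^2(1+o(1))-\frac{\Gamma u}3(1+o(1)),\label{eq: psi}
\end{align}
uniformly in $u$.

Take a maximizer on $\cP$ and let $h=(p-q)/2$. By \eqref{eq: R}, $\psi\leq0=\psi(h)$. Thus $h>0$ implies $\psi'(h)=0$, which \eqref{eq: psi} excludes for $\gamma\geq1$. For $\gamma<1$ we know that $h>0$, so $h\sim3(1-\gamma)\eps^2/\Gamma$. The frequency follows from Lemma \ref{lem: performance}.

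For this $h$, and for maximizers of either kind, \eqref{eq: psi} gives $\psi(h)-\psi(0)\sim(1-\gamma)\eps^2h/2$. For the maximizer on $\cP$,
\[
\lambda^*-\lambda^c\leq\lambda^*-R(a,x,x)=\frac{\psi(h)-\psi(0)}{\tau_a(x)} .
\]
For the maximizer on $\cP^c$ we have $\psi(0)=0$, and so
\[
\lambda^*-\lambda^c\geq R(a,x-h,x+h)-\lambda^c=\frac{\psi(h)-\psi(0)}{\avg{\tau_a}_{x-h,x+h}} .
\]
Both denominators are equivalent to $\vartheta$.
\end{proof}

\subsection{Tracking and Risk Aversion}\label{sec: averse}

For $\gamma>0$, the frictionless target is the maximizer $\pi_*:=\Lambda+\mu/(\gamma\sigma^2)$ of $f$. Put
\[
v:=\pi_*^2(1-\pi_*)^2,\qquad b_\eps:=\Big(\frac{3v\eps}{4\gamma}\Big)^{1/3}.
\]
The number $b_\eps$ is the familiar half-width of the no-trade region \citep{gm2019,gm2023}.

\begin{theorem}\label{thm: averse}
Let $\gamma>0$ and $\pi_*\notin\{0,1\}$. For small $\eps$, maximizers $(a,q,p)$ of $R$ exist, and each is an optimal policy in $\Phi$. They satisfy $\pi_*-a\sim p-\pi_*\sim b_\eps$.
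\begin{enumerate}
\item If $\gamma\geq1$, then $q=p$ for small $\eps$.
\item If $\gamma<1$, then
\[
p-q\sim4(1-\gamma)\eps b_\eps^2,\qquad\SF\sim\frac{\gamma\sigma^2}{12(1-\gamma)\eps^2},\qquad\lambda^*-\lambda^c\sim\frac{(1-\gamma)^2\sigma^2v}4\,b_\eps\,\eps^3 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A fixed control limit policy on a short interval around $\pi_*$ has costs $O(\eps)$. Hence $\lambda^c$ and $\lambda^*$ tend to $f(\pi_*)>\lambda_0$, and Theorem \ref{thm: main} ii) applies.

Take a maximizer on $\cP$ or $\cP^c$, with value $\lambda$, and let $g=g_{a,\lambda}$. Then $a=\pi_*-b$ with $0<b\to0$, and $f(y)-\lambda=\frac{\gamma\sigma^2}2(b^2-(y-\pi_*)^2)$. The functions $s$ and $m$ are smooth near $\pi_*$, with $s(\pi_*)m(\pi_*)=2/(\sigma^2v)$. Therefore
\[
g(\pi_*+bt)=\frac{\gamma b^3}v\big(Q(t)+o(1)\big),\qquad\tau_a(\pi_*+bt)=\frac{2b}{\sigma^2v}\big(1+t+o(1)\big)
\]
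in $C^2[-1,3]$, where $Q(t)=\int_{-1}^t(1-u^2)\,du$.

As $Q(3)<0$, we have $p\leq z_\lambda\leq\pi_*+3b$. Thus $\avg g_{q,p}=c(q,p)\sim\eps$, while Lemma \ref{lem: constraints} i) gives $g\leq\eps(1+o(1))$ on $[a,\pi_*+3b]$. So both the maximum of $g$ on this interval and its mean over $[q,p]$ are equivalent to $\eps$. The function $Q$ attains its maximum $4/3$ on $[-1,3]$ only at $t=1$. It follows that $b\sim b_\eps$ and that $q$ and $p$ equal $\pi_*+b+o(b)$.

Since $Q''(1)=-2$, we choose
\[
\Gamma=\frac{2\gamma b_\eps}v,\qquad\vartheta=\frac{4b_\eps}{\sigma^2v}.
\]
Then $\eps^2/\Gamma=o(b_\eps)$, so Lemma \ref{lem: size} applies. The formulas follow from $3v\eps=4\gamma b_\eps^3$.
\end{proof}

\begin{remark}\label{rem: convention}
\citet{asy} defines the tracking error by squared increments of $D$, as we do, but evaluates it by the integral $\int\sigma^2(\pi_t-\Lambda)^2dt$, which omits jumps. If this integral is used for bulk trades as well, then $K=k$. The proofs above apply with $\gamma$ set to zero in $c$ and left unchanged in $f$. Control limit policies are then beaten for every $\gamma>0$, and Theorem \ref{thm: averse} ii) holds with each factor $1-\gamma$ replaced by $1$.
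\end{remark}

\subsection{Risk Neutrality}\label{sec: neutral}

In this section $\gamma=\Lambda=0$ and $\mu>0$. Then $f(x)=\mu x$, $K=k$ and $\lambda_0=\mu$. For $1<a<M$ and $\lambda=\mu a$, we have $a_\lambda=a$ and $z_\lambda=M$. On $[a,M]$, the function $G_\lambda$ equals
\begin{equation}\label{eq: g neutral}
g_a(x):=\frac{2\alpha}{x^2}\Big(1-\frac1x\Big)^{2\alpha-2}\int_a^x\frac{y-a}{y^2}\Big(1-\frac1y\Big)^{-2\alpha}dy .
\end{equation}
By Theorem \ref{thm: main}, if $\lambda^*>\mu$, the optimal buy boundary $a=\lambda^*/\mu$ is the largest factor by which leverage can multiply the asset's return.

\subsubsection{Small Spreads}

Let $\kappa\approx0.5828$ be the root of $3\xi+2\log(1-\xi)$ in $(0,1)$. The leading terms of $a$ and $p$ below are those that \citet[Theorem 3.2]{gm2019} found for continuous strategies.

\begin{theorem}\label{thm: neutral}
In the risk-neutral case and for small $\eps$, maximizers $(a,q,p)$ of $R$ exist, and each is an optimal policy in $\Phi$. They satisfy $p\sim(\kappa\alpha/\eps)^{1/2}$, $a\sim(1-\kappa)p$, and
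\[
p-q\to\frac{3\kappa^2}{3\kappa-1}\,\frac\mu{\sigma^2}\approx1.36\,\frac\mu{\sigma^2}.
\]
Moreover,
\[
\SF\sim\frac{(1-\kappa)(3\kappa-1)}{6\kappa^{3/2}}\,\frac{\sigma\sqrt\mu}{\eps^{3/2}},\qquad\frac{\lambda^*-\lambda^c}{\lambda^*}\sim\frac{\eps(p-q)}8 .
\]
\end{theorem}
\begin{proof}
Any fixed control limit policy in $(1,\infty)$ is available for small $\eps$, at costs $O(\eps)$. Hence $\lambda^c\to\infty$, and maximizers on $\cP$ or $\cP^c$ exist and have $a\to\infty$. By \eqref{eq: g neutral},
\[
g_a(at)=\frac{2\alpha}{a^2}\big(Q(t)+o(1)\big),\qquad Q(t):=\frac{\log t-1+1/t}{t^2},
\]
uniformly on $[1,\infty)$ and in $C^2$ on compact sets. Likewise $\tau_a(at)\sim2(t-1)/(\sigma^2a^3t^3)$.

With $\xi=1-1/t$ we have $t^3Q'(t)=3\xi+2\log(1-\xi)$. Thus $Q$, which vanishes at infinity, has its only maximum at $t_0=1/(1-\kappa)$, and
\[
Q(t_0)=\tfrac12\kappa(1-\kappa)^2,\qquad Q''(t_0)=-(3\kappa-1)(1-\kappa)^4 .
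\]
From $\eps\leq c(q,p)=\avg{g_a}_{q,p}=O(a^{-2})$ we get $\eps a\to0$. So $at_0<M$, and Lemma \ref{lem: constraints} i) gives $g_a(at_0)\leq\eps(1+o(1))$. Hence the maximum of $g_a$ and its mean over $[q,p]$ are both equivalent to $\eps$. This yields $a^2\sim\alpha\kappa(1-\kappa)^2/\eps$, and $q/a$ and $p/a$ tend to $t_0$.

Choose
\[
\Gamma=\frac{2(3\kappa-1)\eps^2}{\alpha\kappa^2}\sim-\frac{2\alpha Q''(t_0)}{a^4},\qquad\vartheta=\frac{2\eps^{3/2}}{\mu(1-\kappa)\sqrt{\kappa\alpha}}\sim\frac{2\eps}{\mu a}.
\]
Then $\eps^2/\Gamma=o(a)$, so Lemma \ref{lem: size} applies and gives the claims.
\end{proof}

\subsubsection{Arbitrary Spreads}

Under minimal selling, the unit cost $1/(M-p)$ explodes at the solvency boundary, and the best continuous strategy stays away from it. A bulk sale, however, never records a return below $-100\%$. This can make the solvency boundary the best place to sell.

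\begin{theorem}\label{thm: regimes}
Consider the risk-neutral case, with any $\eps\in(0,1)$.
\begin{enumerate}
\item \emph{(Buy and hold.)} The portfolio $\pi\equiv1$ is optimal if and only if $\mu/\sigma^2\leq\eps$.
\item \emph{(Bulk sales.)} If $\eps<\mu/\sigma^2\leq0.15/\eps$, then maximizers of $R$ exist. Each has $q<p<M$ and is an optimal policy.
\item \emph{(Ruin.)} If $\mu/\sigma^2\geq1/\eps$, then the only maximizer of $R$ is $(a,a,M)$, where $a\in(1,M)$ is the unique solution of $\int_a^Mg_a=1$. Optimal strategies exist in $\Phi$, and each of them satisfies
\[
\liminf_{T\to\infty}\frac1T\,\E[\log w_T]=-\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
i) Put $u_x=1-1/x$. As $a\downarrow1$, $g_a(x)$ increases to
\[
g_1(x)=\frac{2\alpha}{x^2}\,u_x^{2\alpha-2}\int_0^{u_x}\frac{u^{1-2\alpha}}{1-u}\,du .
\]
This is infinite if $\alpha\geq1$. If $\alpha<1$, the bounds $1\leq1/(1-u)\leq x$ give
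\[
\frac\alpha{(1-\alpha)x^2}\leq g_1(x)\leq\frac\alpha{(1-\alpha)x}.
\]
Let $\alpha\leq\eps$. Then $G_\lambda\leq\eps/(1-\eps)\leq c(q,p)$ for all $\lambda>\mu$ and $q\geq1$. By \eqref{eq: R} and \eqref{eq: domination}, triples in $(1,M]$ have $R\leq\lambda$. All other triples have $R<\mu$. Hence $\lambda^*=\mu$.

Let $\alpha>\eps$. Then $g_1(x)>1/(M-x)$ for $x$ close to $1$. For such an $x$ and for $a>1$ close to $1$, we get $R(a,x,x)>\mu a>\mu$.

In the other two cases $\alpha>\eps$. By Theorem \ref{thm: main}, a maximizer $(a,q,p)$ exists, with $q<p$. Write $F=F_{\lambda^*}$. Lemma \ref{lem: constraints} ii) gives $F(M)\leq k(a,M)=1$. If $p=M$, then $F(M)-F(q)=k(q,M)=1$. Since $F$ is strictly increasing on $[a,M]$,
\begin{equation}\label{eq: boundary}
p=M\quad\text{implies}\quad q=a\ \text{ and }\ F(M)=1 .
\end{equation}

ii) Suppose that $p=M$. On $[a,M]$ we have $F(x)\leq(x-a)/(M-a)$, with equality at $M$. Hence $g_a(M)\geq1/(M-a)$. Let $\eta_M<\eta_a$ be the values of $\eta$ at $M$ and $a$, and regard $H:=-F_\eta=x(x-1)g_a(x)\geq0$ as a function of $\eta$. Then $H(\eta_M)>M$ and $H(\eta_a)=0$. By \eqref{eq: generator},
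\[
-H_\eta=(2\alpha-1)H+2\alpha(x-a)\leq2\alpha(H+M).
\]
Therefore
\[
1=\int_{\eta_M}^{\eta_a}H\,d\eta\geq\int_{\eta_M}^{\eta_a}\frac{-HH_\eta}{2\alpha(H+M)}\,d\eta\geq\frac1{2\alpha}\int_0^M\frac{y\,dy}{y+M}=\frac{1-\log2}{2\alpha\eps}.
\]
This contradicts $\alpha\eps\leq0.15$, because $1-\log2>0.3$.

iii) On $(1,M]$ we have $s'/s=2(\alpha-x)/(x(x-1))\geq0$. So $g_a$ is strictly increasing, and $F$ is strictly convex on $[a,M]$. Write $k=k(q,p)$, so that $p=(1-k)q+kM$. If $p<M$, then
\[
k=F(p)-F(q)<k\,(F(M)-F(q))\leq k,
\]
which is absurd. Thus $p=M$, and \eqref{eq: boundary} applies. The solution $a$ is unique because $\int_a^Mg_a$ is strictly decreasing in $a$.

\emph{Existence.} Let $a<p_n\uparrow M$ strictly. Buy minimally at $a$, and make the $n$-th sale from $p_n$ down to $a$. It\^o's formula for a primitive of $\tau_a$ shows that the number $n_T$ of sales satisfies $\E[n_T]=O(T)$. In particular, the strategy is admissible. It\^o's formula for $F$ gives
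\[
\E[D_T]=\lambda^*T+O(1)-\E\sum_{n\leq n_T}\big(k(a,p_n)-F(p_n)\big).
\]
The summands tend to zero, so $J=\lambda^*$.

\emph{Growth.} Let $\varphi$ be any optimal strategy, and choose $T_n\to\infty$ with $\E[D_{T_n}]/T_n\to\lambda^*$.

We first bound its costs from below. Fix $\lambda\in(\mu,\lambda^*)$ and put $A=M\max G_\lambda$. Then $(M-x)G_\lambda(x)\leq A$, and $F_\lambda(y)-F_\lambda(x)\leq Ak(x,y)$ for $x<y$. Lemma \ref{lem: ito} gives $\E[D_T]\leq\lambda T+F_\lambda(M)+A\,\E[C_T]$. Hence
\begin{equation}\label{eq: costs}
\liminf_{n\to\infty}\frac{\E[C_{T_n}]}{T_n}\geq\beta:=\frac{\lambda^*-\lambda}A>0 .
\end{equation}

Next we show that these costs come from nearly total losses. Fix $k_0\in(0,1)$. By strict convexity and compactness,
\[
\rho:=\max_{a\leq x\leq M}\frac{F(x+k_0(M-x))-F(x)}{k_0}<1 .
\]
By convexity, $(M-x)F'(x)\leq\rho$, and $F(y)-F(x)\leq\rho\,k(x,y)$ whenever $0\leq k(x,y)\leq k_0$. (For $x<a$, shrink the interval first.) Let $\widetilde C$ be $C$ without its jumps larger than $k_0$, and let $\nu_T$ count these jumps. Lemmas \ref{lem: constraints} and \ref{lem: ito} yield
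\[
\E[D_T]\leq\lambda^*T+1-(1-\rho)\,\E[\widetilde C_T].
\]
Thus $\E[\widetilde C_{T_n}]/T_n\to0$. As $C_T\leq\widetilde C_T+\nu_T$, \eqref{eq: costs} gives $\liminf_n\E[\nu_{T_n}]/T_n\geq\beta$. By \eqref{eq: w},
\[
\E[\log(w_T/w_0)]\leq\mu MT+\log(1-k_0)\,\E[\nu_T].
\]
Hence $\limsup_n\E[\log w_{T_n}]/T_n\leq\mu M+\beta\log(1-k_0)$. Since $\beta$ does not depend on $k_0$, we may let $k_0\uparrow1$.
\end{proof}

\subsubsection{Sampled Returns}

In practice returns are recorded over periods of some length $\delta>0$, and this is how \citet{gm2019} motivate their objective. The average return is then
\[
J_\delta(\varphi):=\limsup_{n\to\infty}\frac1{n\delta}\sum_{j=1}^n\E\Big[\frac{w_{j\delta}}{w_{(j-1)\delta}}-1\Big].
\]
It depends only on wealth at the reporting dates, so it involves no convention on how to charge jumps. Its optimal value converges to $\lambda^*$, which exceeds $\lambda^c$ whenever leverage pays.

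\begin{proposition}\label{prop: sampled}
In the risk-neutral case, for every $\eps\in(0,1)$,
\[
\lim_{\delta\to0}\ \sup\{J_\delta(\varphi):\varphi\in\Phi,\ \varphi\geq0\}=\lambda^* .
\]
\end{proposition}
\begin{proof}
Consider one period, shifted to $[0,\delta]$. Since $0\leq\pi<M$, all error terms below are uniform over periods and strategies. By \eqref{eq: w}, $w_t/w_0=Z_t\Theta_t$, where $Z$ and $\Theta$ are the stochastic exponentials of $\int\pi\,dS/S$ and $-C$. The process $\Theta$ decreases from $1$ to $\Theta_\delta=:1-\ell$, and $\ell\leq C_\delta\leq-\log(1-\ell)$. With $Y:=\int_0^\delta Z\Theta\pi\,dS/S$,
\begin{equation}\label{eq: period}
\frac{w_\delta}{w_0}-1=Y-\int_0^\delta Z\,d(-\Theta),\qquad\E[Y]=\E\int_0^\delta Z\Theta f(\pi)\,dt .
\end{equation}
By the Burkholder--Davis--Gundy inequality, $Y$ and $\zeta:=\sup_{t\leq\delta}|Z_t-1|$ have fourth moments $O(\delta^2)$.

\emph{Lower bound.} Fix $\rho>0$. As $\ell\leq\min\{1,C_\delta\}$, we have $\E[(1+\zeta)\ell]\leq(1+\rho)\E[C_\delta]+O(\delta^2)$. Also $Z\Theta\geq1-\zeta-(1+\zeta)\ell$. Thus \eqref{eq: period} gives
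\[
\E\Big[\frac{w_\delta}{w_0}-1\Big]\geq\E\int_0^\delta f(\pi)\,dt-(1+\rho)(1+\mu M\delta)\,\E[C_\delta]-o(\delta).
\]
Apply this to $\pi\equiv1$ or to a policy in $(1,M)$, for which the long-run averages of both expectations exist. Sum over periods, and let $\delta\to0$ and then $\rho\to0$. We obtain $\liminf_\delta J_\delta\geq J$. The supremum of $J$ over these strategies is $\lambda^*$.

\emph{Upper bound.} Let $\lambda>\lambda'>\lambda^*$. For small $\beta>0$, the function $F:=(1-\beta)F_{\lambda'}$ satisfies
\[
\cA F\geq f-\lambda\ \text{ on }[0,M],\qquad F(p)-F(q)\leq(1-\beta)k(q,p)\ \text{ for }q<p .
\]
Put
\[
N:=\int_0^\delta\cA F(\pi)\,dt+\int_0^\delta\sigma\pi(1-\pi)F'(\pi)\,dB,\qquad\Xi:=F(\pi_0)-F(\pi_\delta)+N .
\]
Then $\Xi$ is the net decrease of $F(\pi)$ caused by trading, so
\begin{equation}\label{eq: small}
\Xi\leq(1-\beta)C_\delta\leq-(1-\beta)\log(1-\ell).
\end{equation}
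For $\rho>0$, let $\Omega_\rho$ be the event that $\zeta$, $|Y|$ and $|N|$ are at most $\rho$. Its complement has probability $O(\delta^2)$. From $d(Mw-\varphi S)=(M-1)\varphi\,dS-S\,d\varphi^\uparrow$ we get
\[
(M-\pi_\delta)Z_\delta(1-\ell)\leq M-\pi_0+(M-1)Y .
\]
Put $p:=M-(M-\pi_\delta)(1-\ell)$, so that $k(\pi_\delta,p)=\ell$. On $\Omega_\rho$ it follows that $\pi_0\leq p+2M\rho$, and therefore
\begin{equation}\label{eq: large}
\Xi\leq(1-\beta)\ell+(1+2M\max F')\rho .
\end{equation}
By \eqref{eq: small}, there is $\ell_0>0$ such that $\Xi\leq(1-\beta/2)\ell$ if $\ell\leq\ell_0$. Choose $\rho\leq\beta/2$ so small that \eqref{eq: large} gives the same bound for $\ell>\ell_0$. Then $\Xi\leq(1-\rho)\ell\leq\int_0^\delta Z\,d(-\Theta)$ on $\Omega_\rho$. The complement contributes $o(\delta)$ to $\E[\Xi]$, because $F$ is bounded and $\E[N^2]=O(\delta)$. Finally,
\[
\E[Y]\leq\E\int_0^\delta f(\pi)\,dt+o(\delta)\leq\lambda\delta+\E[N]+o(\delta).
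\]
Inserting these bounds into \eqref{eq: period},
\[
\E\Big[\frac{w_\delta}{w_0}-1\Big]\leq\lambda\delta+\E[F(\pi_\delta)-F(\pi_0)]+o(\delta).
\]
The middle term telescopes over periods. Hence $J_\delta\leq\lambda+o(1)$, uniformly in the strategy.
\end{proof}

\section{Discussion}\label{sec: discussion}

The scaling law of \citet{asy} says that trades of size $\eps^{n/3}$ occur with frequency $\eps^{-(n+1)/3}$, so that costs have the same order for every $n$. For $0<\gamma<1$, Theorem \ref{thm: averse} selects $n=5$ for sales, with frequency $\eps^{-2}$. Size and frequency have simple forms. The size is $1-\gamma$ times the spread times the squared width of the no-trade region. Between two sales, the asset accumulates on average the variance of $12(1-\gamma)/\gamma$ squared spreads. For $\gamma=1/2$, $\sigma=16\%$ and $\eps=1\%$, the leading term gives about $21$ sales a year, whatever the target leverage.

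For risk-averse investors the gain is only of order $\eps^{10/3}$, so the known low-order expansions of the optimal performance are unaffected. What changes is the policy, whose sales no longer need to be approximated. For the risk-neutral investor the gain is of order $\eps^{1/2}$ and the sales are large. With $\mu=8\%$, $\sigma=16\%$ and $\eps=1\%$, the leading terms of Theorem \ref{thm: neutral} give a no-trade region from $5.6$ to $13.5$ and about five sales a year, each lowering leverage by $4.3$. The corresponding gain is $0.24\%$ a year.\footnote{These figures evaluate the asymptotic formulas. They are not numerical solutions of the exact problem.}

Theorem \ref{thm: regimes} qualifies the finding that trading costs alone keep a return-maximizing investor away from insolvency. Among continuous strategies this holds for every spread, by Theorem \ref{thm: main}. With bulk sales it fails once the Sharpe ratio times the spread reaches the volatility. The average return then remains bounded, but maximizing it destroys the fund. Like the examples of \citet{gisw}, this is a warning about the performance measure.

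The results rely on arithmetic returns. Logarithmic returns add up over consecutive sales, and so do the cash costs in the hedging of a log contract, so neither objective contains a discount. Purchases remain minimal here because they are free when wealth is marked at the ask.

Two questions are left open. We have not shown that the maximizer of $R$ is always unique. And when leverage pays and $0.15<\eps\mu/\sigma^2<1$, Theorem \ref{thm: main} gives the optimal risk-neutral value, but we have not located the passage from bulk sales to ruin, nor proved that it occurs at a single threshold.

\theendnotes

\end{document}
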